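# LIPSCHITZ EMPIRICAL PROCESSES AND THE GEOMETRY OF TWO-DIMENSIONAL MEASURES

Claude

*Autonomous unpublished manuscript*

Let $P$ be an Ahlfors 2-regular law on $\mathbf R^d$. We prove that the mean empirical Wasserstein distance is $o(n^{-1/2}\log n)$ if and only if the support is close to a cylinder at most places and scales. If it is $o(n^{-1/2}(\log n)^{3/4})$, the support is close to a plane at most places and scales, and the exponent $3/4$ is sharp. For laws whose ball masses are comparable to $r^2$ times a slowly growing factor, we obtain corresponding series conditions for the Lipschitz ball to be a Donsker class.

*AMS 2020 subject classification.* 60F17, 49Q22, 28A75.

*Key words and phrases.* Donsker classes, Lipschitz functions, optimal matching, regular measures, flatness.

**1. Introduction and results.** Fix $d\ge2$. Write $\mathrm{Lip}_1$ for the functions on $\mathbf R^d$ with Lipschitz constant at most 1, and $BL_1$ for those among them that are bounded by 1. Let $P$ be a probability measure with compact support $M$, and let $P_n$ be the empirical measure of an i.i.d. sample $X_1,\dots,X_n$ from $P$. Put

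$$\nu_n=n^{1/2}(P_n-P),\qquad a_n=E\sup_{f\in \mathrm{Lip}_1}|\nu_n(f)|=n^{1/2}\,EW_1(P_n,P).$$

Since $M$ is compact, $BL_1$ is $P$-Donsker exactly when $\mathrm{Lip}_1$, taken modulo constants, is.

Giné and Zinn [11] characterized the Donsker laws on the line by series in the masses of intervals, and observed that their approach stops in dimension two. In $\mathbf R^d$, if balls centered on $M$ have mass of order $r^s$, then $BL_1$ is Donsker for $s<2$, while $a_n$ grows like a power of $n$ for $s>2$ ([8], [17], [21]). We study the remaining case $s=2$, where the masses of balls no longer decide the question.

Let $r_k=2^{-k}$. Let $(b_k)_{k\ge0}$ be positive and nonincreasing, with $b_0=1$ and $b_{k+1}/b_k\to1$, and put $h_k=r_k^2/b_k^2$. We call $P$ *$b$-regular* if, for some $C_0$,

$$C_0^{-1}h_k\le P(B(x,r_k))\le C_0h_k,\qquad x\in M,\ k\ge0.$$

For $b\equiv1$ this is Ahlfors 2-regularity. No self-similarity or smoothness is assumed.

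Let $\mathcal X$ be the compact space of closed subsets of $\mathbf R^d$ containing 0, with the metric

$$D(F,F')=\sup_z e^{-|z|}\,|\operatorname{dist}(z,F)-\operatorname{dist}(z,F')|\le 1 .$$

A *cylinder* is a member of $\mathcal X$ invariant under the translations along some line. A *plane* is a two-dimensional linear subspace. Let $\alpha_1(F)$ and $\alpha_2(F)$ be the distances from $F$ to the set of cylinders and to the set of planes. With $M_{x,k}=2^k(M-x)$, define

$$A_i(m)=\frac1m\sum_{k=1}^m\int\alpha_i(M_{x,k})\,dP(x),\qquad i=1,2.$$

Thus $A_2(m)\to0$ means that $M$ is nearly flat at most places and scales. Finally, call $P$ a *product* if $P=U\otimes P'$, where $U$ is uniform on $[0,1]$ and $P'$ is a law on $\mathbf R^{d-1}$.

Our main result recovers the geometry of $M$ from the speed of convergence.

THEOREM 1. *Let $P$ be Ahlfors 2-regular. Then $c(\log n)^{1/2}\le a_n\le C\log n$ for large $n$, and:*

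(a) *$a_n=o(\log n)$ if and only if $A_1(m)\to0$.*

(b) *If $a_n=o((\log n)^{3/4})$, then $A_2(m)\to0$.*

(c) *If $P$ is a product, then $a_n=O((\log n)^{3/4})$.*

*More precisely, for each $\theta>0$ there is $c>0$ such that, for large $n$ and $m=\lfloor\log_{16}n\rfloor$,*

$$A_1(m)\ge\theta\ \Longrightarrow\ a_n\ge cm,\qquad\quad A_2(m)\ge\theta\ \Longrightarrow\ a_n\ge cm^{3/4}. \tag{1}$$

The same proof gives conditions for the central limit theorem.

THEOREM 2. *Let $P$ be $b$-regular. For $BL_1$ to be $P$-Donsker, $\sum b_k^2<\infty$ is necessary and $\sum b_k<\infty$ is sufficient. Moreover:*

(a) *If $\liminf A_1(m)>0$, then $\sum b_k<\infty$ is necessary and sufficient.*

(b) *If $\liminf A_2(m)>0$, then $\sum b_k^{4/3}<\infty$ is necessary. If $P$ is a product, this condition is sufficient.*

Ajtai, Komlós and Tusnády [1] proved that $a_n\asymp(\log n)^{1/2}$ for the uniform law on a square. Theorem 1(b) is a converse: a regular law with this rate must be flat at most places and scales. There is also a gap, since a support that stays away from planes has $a_n\ge c(\log n)^{3/4}$. Remark 1 shows that the exponents $3/4$ and $4/3$ cannot be improved.

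The lower bounds are proved in three steps.

1. We transport the Gaussian noise by a vector field $j$. The pair $(j,\lambda P)$, viewed at increasing resolution, behaves like a martingale in $L_1$. The total increase of its norm is at most the transport cost.
2. Where the norm increases little, $P$ is nearly invariant along the flow lines of the smoothed field. This produces cylinders.
3. Suppose the cross section of such a cylinder has an isolated piece. A flow line of intensity $\lambda$ then lies in a separate tube, which must absorb its own noise. This costs $\lambda^{-1/3}$ per scale. The intensity is typically at most the total cost $G$, so $mG^{-1/3}\le CG$.

The upper bound $a_n\le C\log n$ is classical ([8], [6]). Kloeckner [14] showed that it is attained on a Cantor set with a snowflaked metric, which is the closest earlier result on the role of the support. The bound $(\log n)^{1/2}$ holds for every law on a square ([18], [5]), and [3] treats compact surfaces. We know of no earlier result that deduces the geometry of the support from the rate.

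Several ideas come from elsewhere. Fields with prescribed divergence are used in [3], and a martingale of fluxes across scales is used in [4] for the planar matching constant. The invariance of blow-ups along a field with controlled divergence is familiar from [2]. Flatness numbers are in the spirit of [7], and averaging blow-ups over scales follows [12]. Lemma 1 is an ellipsoid argument of the kind in [19]. The exponent $3/4$ occurs, for a different cost, in the grid matching theorem of Leighton and Shor [15].

We do not obtain a Donsker criterion for every law on $\mathbf R^d$. Remark 2 says what is left open for regular laws.

**2. Proofs.** Throughout, $P$ is $b$-regular. Constants may depend on $P$ and on parameters declared fixed, but not on $k,m,n,\lambda$. Unmarked suprema are over $\mathrm{Lip}_1$.

Every doubling metric space has nested Borel partitions whose cells of generation $i$ contain, and are contained in, balls of radii comparable to $4^{-i}$ [13]. Hence $M$ has nested partitions $\mathcal D_k$, $k\ge0$, with

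$$\operatorname{diam}Q\le r_k,\qquad ch_k\le P(Q)\le Ch_k\qquad(Q\in\mathcal D_k).$$

Let $\Pi_k$ be the corresponding conditional expectation in $L_2(P)$. Since $|\Pi_{k+1}f-\Pi_kf|\le r_k$ and each cell has a bounded number of children,

$$E\sup_f|\nu_n(1_Q(\Pi_{k+1}f-\Pi_kf))|\le Cr_kh_k^{1/2}\le Cb_kP(Q),\qquad Q\in\mathcal D_k. \tag{2}$$

LEMMA 1. *Let $P'$ be a law on a bounded set $S\subset\mathbf R^{d-1}$, and let $N_i$ be the number of dyadic cubes of side $r_{i+d}$ that meet $S$. Let $T_i$ average a function $f(t,y)$ in $y$ over these cubes with respect to $P'$, and let $T_{-1}=0$. If $\Lambda$ is a linear process on $L_2(U\otimes P')$ with $E\Lambda(f)^2\le\|f\|_2^2$, then*

$$E\sup_{f\in BL_1}|\Lambda(T_{i_1}f-T_{i_0-1}f)|\le C\Big(\sum_{i=i_0}^{i_1}(r_iN_i)^{2/3}\Big)^{3/4}$$

*for $0\le i_0\le i_1$, with $C$ universal.*

PROOF. Let $B$ be the sum on the right, and put $w_i=(r_iN_i)^{2/3}/B$. Expand $(T_i-T_{i-1})f$ in the products of the normalized functions $\cos\pi pt$, $p\ge0$, with at most $N_i$ orthonormal martingale differences in $y$. Call the coefficients $f_{i,p,a}$. Since $\|\partial_tf\|_2\le1$ and $|(T_i-T_{i-1})f|\le2r_i$,

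$$\sum_{i,p,a}(p^2+w_ir_i^{-2})f_{i,p,a}^2\le5.$$

By Cauchy–Schwarz, the square of the expectation is at most

$$5\sum_iN_i\sum_{p\ge0}(p^2+w_ir_i^{-2})^{-1}\le C\sum_iN_i\big(r_iw_i^{-1/2}+r_i^2w_i^{-1}\big)\le CB^{3/2}.\qquad\square$$

PROOF OF THE UPPER BOUNDS IN THEOREMS 1 AND 2. A class is Donsker if it can be approximated by Donsker classes with an error whose expected supremum under $\nu_n$ is small uniformly in $n$ (see [20]). By (2), this applies to the finite-dimensional classes $\Pi_kBL_1$ when $\sum b_k<\infty$.

If $P$ is a product, then $r_iN_i\le Cb_i^2$. The class $T_iBL_1$ consists of finite sums of Lipschitz functions of $t$ multiplied by fixed indicators, so it is Donsker [17]. Lemma 1 therefore shows that $\sum b_k^{4/3}<\infty$ is sufficient.

Now let $b\equiv1$ and $m=\lceil\log_4n\rceil$. Replacing $f$ by $\Pi_mf$ or $T_mf$ changes $\nu_n(f)$ by at most $2n^{1/2}r_m\le2$. So (2) gives $a_n\le Cm$, and Lemma 1 gives Theorem 1(c).

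It remains to prove the "if" part of Theorem 1(a). Fix $l\ge1$ and put $\varepsilon=10^{-4}r_l$. We claim that, if $Q\in\mathcal D_k$ contains a point $x$ with $\alpha_1(M_{x,k})\le\varepsilon$, then

$$E\sup_f|\nu_n(1_Q(\Pi_{k+l}f-\Pi_kf))|\le Cl^{3/4}P(Q), \tag{3}$$

with $C$ independent of $l$.

Move $x$ to 0 and dilate by $2^k$. Replace $P$ by $\mu=P/h_k$ and $\nu_n$ by $h_k^{-1/2}\nu_n$. We must bound the expectation by $Cl^{3/4}$, and we may assume $f(0)=0$.

There is a cylinder $S+\mathbf Re$, $S\subset e^\perp$, whose distance function is within $r_l/10$ of that of $M$ on $B(0,4)$. Let $S'$ be a maximal $r_l$-separated subset of $S\cap B(0,2)$. For $r_l\le r\le1$, an $r$-separated set of $N$ points in $S'$ gives at least $N/r$ points of the cylinder in $B(0,3)$ that are $r$-separated and within $r/10$ of $M$. Regularity yields $N\le C/r$. Let $\mu'$ be the product of length on $[-2,2]e$ and $r_l$ times counting measure on $S'$. Its mass is at most $C$.

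For each cell $Q'\subset Q$ of $\mathcal D_{k+l}$, choose a segment $I_{Q'}$ of length $2r_l$ in the support of $\mu'$, within distance $Cr_l$ of $Q'$. These segments have bounded overlap, and $\mu'(I_{Q'})\asymp\mu(Q')$. The process in (3) is

$$\sum_{Q'}\Lambda_{Q'}\,\mu(Q')^{-1}\!\int_{Q'}f\,d\mu,\qquad \Lambda_{Q'}=\nu_n\Big(1_{Q'}-\frac{\mu(Q')}{\mu(Q)}1_Q\Big),$$

and $E(\sum c_{Q'}\Lambda_{Q'})^2\le\sum c_{Q'}^2\mu(Q')$ for all coefficients $c_{Q'}$. Replace the mean over $Q'$ by the mean over $I_{Q'}$. The expected error is at most $Cr_l\sum\mu(Q')^{1/2}\le C$. The new process has second moment at most $C\|f\|^2_{L_2(\mu')}$. After a fixed dilation, Lemma 1 applies with $r_iN_i\le C$ and $i_1=l+2$, and gives (3).

Use (3) on these cells and (2) on the others, for $k=0,l,2l,\dots$. This gives

$$a_n\le C\big(l+ml^{-1/4}+l\varepsilon^{-1}mA_1(m)\big).$$

If $A_1(m)\to0$, let $n\to\infty$ and then $l\to\infty$. $\square$

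We turn to the lower bounds. Let $W$ be the isonormal process on $L_2(P)$, and let $\mathcal F_k$ be generated by the variables $W(1_Q)$, $Q\in\mathcal D_k$. Define

$$\xi_k(f)=W(\Pi_kf-Pf),\qquad G_k=E\sup_f|\xi_k(f)|.$$

The $\xi_k$ are signed measures of total mass zero, and they form a martingale. So $G_k$ is nondecreasing, and it is positive for large $k$. By Jensen's inequality it is bounded if $BL_1$ is Donsker.

Fix a large $m$. There is an $\mathcal F_m$-measurable, compactly supported, $\mathbf R^d$-valued measure $j$ with

$$\int\nabla f\cdot dj=\xi_m(f)\quad(f\in C^1),\qquad E|j|(\mathbf R^d)\le2G_m.$$

To obtain it, integrate oriented segments against an optimal coupling of $\xi_m^+$ and $\xi_m^-$. Since $\xi_m$ ranges over a finite-dimensional space, a measurable choice results from doing this on a countable dense set and correcting the remainder linearly.

Let $\varphi$ be a smooth even probability density, positive exactly on the open unit ball. For $r$ a power of 2, put $\varphi_r=r^{-d}\varphi(\cdot/r)$ and

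$$\Phi_r=\varphi_r*\varphi_{r/2}*\varphi_{r/4}*\cdots .$$

This kernel is smooth, and is positive exactly on the open ball $B(0,2r)$. For $k\le m$ set

$$J_{k,r}=E[\,j*\Phi_r\mid\mathcal F_k],\qquad V(k,r;\lambda)=E\int|(J_{k,r},\lambda P*\Phi_r)|\,dy-\lambda,$$

where the norm is the Euclidean norm of $\mathbf R^{d+1}$. Conditional expectations are taken by integrating out independent Gaussian coordinates. Thus $J_{k,r}$ is smooth, and

$$\operatorname{div}J_{k,r}=-\xi_k*\Phi_r. \tag{4}$$

We have $0\le V\le2G_m$, and $V$ is nonincreasing in $\lambda$. By Jensen's inequality, $V$ does not decrease when $k$ increases or $r$ is halved. For an integer $l$ to be chosen, put

$$\eta_k(\lambda)=V(k+l,r_{k+l};\lambda)-V(k-l,r_{k-l};\lambda)\ge0 .$$

Telescoping along the residue classes modulo $2l$ gives, for every nonincreasing positive sequence $(\lambda_k)$,

$$\sum_{k=l}^{m-l}\eta_k(\lambda_k)\le4lG_m. \tag{5}$$

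An *$\varepsilon$-chain* is a finite sequence of points with steps shorter than $\varepsilon$. Call $F\in\mathcal X$ *$\varepsilon$-thin* if the points joined to 0 by $\varepsilon$-chains in $F\cap B(0,10)$ all lie within distance 1 of one line through 0. The next lemma is the main step.

LEMMA 2. *Fix $0<\varepsilon<1$. There are $l$, $k_0\ge l$ and $C$ with the following property. For $k_0\le k\le m-l$ there is a random variable $u_k\ge0$, defined jointly with a point $X$ of law $P$, such that $Eu_k\le CG_m$ and, for all $\lambda\ge b_k$,*

$$\mathrm{pr}\{u_k\le2\lambda\}\le C\lambda b_k^{-2}\eta_k(\lambda), \tag{6}$$

$$\mathrm{pr}\{\alpha_1(M_{X,k})>\varepsilon,\ \lambda\le u_k\le2\lambda\}\le C\lambda^{-1}(\eta_k(\lambda)+b_k), \tag{7}$$

$$\mathrm{pr}\{M_{X,k}\text{ is }\varepsilon\text{-thin},\ \lambda\le u_k\le2\lambda\}\le C\lambda^{1/3}b_k^{-4/3}\eta_k(\lambda)+C(b_k/\lambda)^{1/3}. \tag{8}$$

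PROOF. Choose powers of two $s\le\varepsilon/100$ and $R\ge16$ such that $te^{-t}\le\varepsilon$ for $t\ge R/8$. We take $l$ so large that $2^{-l}\le s/2$ and $2^l\ge4R$. One more requirement on $l$ appears in Step 2. Choose $k_0$ so that $b_{k-l}\le2b_{k+l}$ for $k\ge k_0$.

We change units. Dilate space by $2^k$, and divide $P$ by $h_k$, the processes $W,\xi$ by $h_k^{1/2}$, the field $j$ by $b_kh_k$, and $\lambda,u_k$ by $b_k$. Relation (4) is preserved, $\lambda\ge1$, and $W$ is isonormal for $\mu=P/h_k$. Also $\mu(B(x,r))\asymp r^2$ for $x\in M$ and $2^{-l}\le r\le2^l$, with constants independent of $l$. Let $\eta$ denote the original $\eta_k(\lambda)$ divided by $b_k$. The three bounds to be proved become

$$C\lambda\eta,\qquad C(\eta+1)/\lambda,\qquad C\lambda^{1/3}\eta+C\lambda^{-1/3}.$$

Write $E'$ for conditional expectation given $\mathcal F_{k-l}$, and put

$$J'=J_{k+l,s/2},\qquad J=E'J',\qquad \rho=\mu*\Phi_{s/2},\qquad \sigma=\mu*\Phi_s,$$

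$$Z'=(J',\lambda\rho),\qquad Z=(J,\lambda\rho).$$

For some $c_0>0$,

$$\rho(y)=0\ \text{ if }\operatorname{dist}(y,M)\ge s,\qquad \sigma(y)=0\ \text{ if }\operatorname{dist}(y,M)\ge2s,\qquad \sigma(y)\ge c_0\ \text{ if }\operatorname{dist}(y,M)\le s. \tag{9}$$

Let $H=\varphi_R*\varphi_{R/2}*\cdots*\varphi_s$. On $N=\{y:\operatorname{dist}(y,M)<1\}$ we have $\rho*H\asymp1$, and we define there

$$v=\frac{J*H}{\rho*H}.$$

Let $X$ have law $P$ and let $Y$ be uniform on $B(X,s)$, independently of $W$. Set $u_k=|v(Y)|$. The density of $Y$ is at most $Ch_k$. Hence $Eu_k\le Ch_kE\int|J|$, which is the asserted bound on $Eu_k$.

For a ball $B$, let

$$\Gamma(B)=\min_{|u|=1}E'\int_B(|Z'|-u\cdot Z').$$

This quantity increases with $B$. Define

$$\omega(y)=\Gamma(B(y,2R)),\qquad\omega^*(y)=\Gamma(B(y,2R+1)),\qquad\zeta(y)=|\xi_{k-l}|(B(y,2R)).$$

The kernel $H'=\varphi_{4R}*\cdots*\varphi_s$ is bounded below on $B(0,2R+1)$. Therefore $c\omega^*\le(E'|Z'|)*H'-|Z*H'|$. Integrate this and use the monotonicity of $V$. Also $E|\xi_{k-l}|(\mathbf R^d)\le C/h_k$, as there are at most $C/h_k$ cells in $\mathcal D_{k-l}$. We obtain

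$$h_kE\int\omega^*\le C\eta,\qquad h_kE\int\zeta\le C. \tag{10}$$

In the steps below we condition on $\mathcal F_{k-l}$, so that $J,v,\omega,\omega^*,\zeta$ are fixed.

*Step 1. Local estimates.* There is $c_1>0$ such that, if $y\in N$, $|v(y)|\le4\lambda$ and $\omega(y)\le c_1\lambda$, then with $B=B(y,2R)$,

$$E'\!\int_B|J'-J|\le C(\lambda\omega(y))^{1/2},\qquad E'\!\int_{B\cap\{\rho=0\}}|J'-J|\le C\omega(y), \tag{11}$$

$$|\nabla v(y)|\le C(\lambda\omega(y))^{1/2},\qquad\sup_{|z|\le R}|v(y)\cdot\nabla\sigma(y+z)|\le C(\lambda\omega(y))^{1/2}+C\zeta(y). \tag{12}$$

Write $\omega=\omega(y)$ and let $u$ attain $\Gamma(B)$. The vector $\bar Z=Z*H(y)$ is a positive multiple of $(v(y),\lambda)$, and $|\bar Z|\ge c\lambda$. Since $|\bar Z|-u\cdot\bar Z\le C\omega$, the unit vector $\bar u=\bar Z/|\bar Z|$ satisfies $|u-\bar u|^2\le C\omega/\lambda$. The last coordinate of $\bar u$ is at least $17^{-1/2}$, so that of $u$ is at least $1/5$ if $c_1$ is small. Where $\rho=0$ we then have $|Z'|-u\cdot Z'\ge c|J'|$. Since $|J|\le E'|J'|$, the second bound in (11) follows.

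Let $w=E'\int_B|Z'|$. The identity $\big|Z'-|Z'|u\big|^2=2|Z'|(|Z'|-u\cdot Z')$ gives

$$E'\int_B\big|Z'-|Z'|u\big|\le(2w\omega)^{1/2}.$$

Taking last coordinates, $w/5\le C\lambda+(2w\omega)^{1/2}$, so $w\le C\lambda$. Hence $E'\int_B\big|Z'-|Z'|\bar u\big|\le C(\lambda\omega)^{1/2}$. The linear map $(z,z_{d+1})\mapsto z-z_{d+1}v(y)/\lambda$ has norm at most 5 and annihilates $\bar u$. Applying it, we get

$$\int_B|J-v(y)\rho|\le E'\int_B|J'-v(y)\rho|\le C(\lambda\omega)^{1/2}.$$

This proves the first bound in (11). With $F=J-v(y)\rho$, we have $\nabla v(y)=(F*\nabla H)(y)/(\rho*H)(y)$. By (4), we also have

$$v(y)\cdot\nabla\sigma=-\xi_{k-l}*\Phi_s-\operatorname{div}(F*\varphi_s).$$

These two identities give (12).

*Step 2. The noise in a tube.* Let $L\ge1$, and let $\gamma:[0,L]\to\mathbf R^d$ satisfy $|t-t'|/2\le|\gamma(t)-\gamma(t')|\le|t-t'|$. Let $\psi:\mathbf R^d\to[0,1]$ be Lipschitz and vanish at distance greater than 2 from $\gamma$. Suppose that, for every $t\in[L/4,3L/4]\cap(L/2+\mathbf Z)$, the point $\gamma(t)$ is within $2s$ of $M$ and $\psi\ge1/4$ on $B(\gamma(t),5s)$. We claim that

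$$E'\int|\nabla\psi|\,|J'-J|\ge cL^{1/2}. \tag{13}$$

Put $g=\psi*\Phi_{s/2}$. By (4), $\int\nabla\psi\cdot(J'-J)$ is conditionally a centered Gaussian variable with variance

$$\|\Pi_{k+l}g\|_{L_2(\mu)}^2-\|\Pi_{k-l}g\|^2_{L_2(\mu)}.$$

For each of the above values of $t$, we have $\Pi_{k+l}g\ge1/4$ on $M\cap B(\gamma(t),3s)$. These balls are disjoint, so the first term is at least $cs^2L$.

Let $T$ be the 3-neighborhood of $\gamma$. Then $\mu(T)\le CL$. For $Q\in\mathcal D_{k-l}$, we have $\mu(T\cap Q)\le C2^l$ and $\mu(Q)\ge c4^l$. So the second term is at most

$$\sum_Q\mu(T\cap Q)^2/\mu(Q)\le C2^{-l}L.$$

These constants do not depend on $l$, and (13) follows once $l$ is large enough.

*Step 3. Proof of (6) and (7).* Let $x\in M$ and $|y-x|<s$, and suppose $|v(y)|\le2\lambda$. Apply (13) with $\psi=(1-|\cdot-y|)_+$ and with $\gamma$ a unit segment centered at $y$. By (11), either $\omega(y)>c_1\lambda$ or $\lambda\omega(y)\ge c$. In both cases $\omega(y)\ge c/\lambda$. Now (6) follows from (10) and Markov's inequality.

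Suppose in addition that $|v(y)|\ge\lambda$ and $\omega(y)+\zeta(y)\le c_2\lambda$, and put $e=v(y)/|v(y)|$. If $c_2$ is small, (12) gives $|\partial_e\sigma|\le c_0/R$ on $B(y,R)$. Consider

$$F=(M\cap\bar B(x,R/4))+\mathbf Re.$$

By (9), $\sigma>0$ on $F\cap\bar B(x,R/4)$, so this set is within $2s$ of $M$. For $|z-x|\le R/8$, the points of $M$ and of $F$ nearest to $z$ lie in $\bar B(x,R/4)$. Hence the distances from $z$ to $M$ and to $F$ differ by at most $2s$. For other $z$ they differ by at most $|z-x|$. Thus $\alpha_1(M-x)\le\varepsilon$.

The event in (7) therefore forces $\omega(Y)+\zeta(Y)>c_2\lambda$, and (10) proves (7).

*Step 4. Flow lines.* We may assume $\lambda\ge27$, since otherwise (8) is trivial. Put

$$L=\lambda^{2/3},\qquad\tau=\kappa\lambda^{1/3},\qquad\Omega=\omega^*+\zeta/L,$$

where $\kappa$ is a small constant. Let $\mathcal S$ be the set of points $y$ such that $\lambda\le|v(y)|\le2\lambda$, $\omega^*(y)\le\tau$, and $|y-x|<s$ for some $x\in M$ for which $M-x$ is $\varepsilon$-thin.

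For $y\in\mathcal S$, let $\gamma=\gamma_y$ be the integral curve of $e=v/|v|$ starting at $y$. Stop it at the first time $T(y)$ at which $t=L$ or $\int_0^t\Omega(\gamma)=\tau$. We claim that the curve exists up to that time and that, for $t\le T(y)$ and $|z|\le R$,

$$|v(\gamma(t))-v(y)|\le\frac\lambda{100},\qquad|\sigma(\gamma(t)+z)-\sigma(y+z)|\le\frac{c_0}2,\qquad\int_0^t|\operatorname{div}e|(\gamma)\le\frac12. \tag{14}$$

First, $\omega(\gamma(t))\le\tau$ before the stopping time. For $t\le1$ this follows from $\omega^*(y)\le\tau$. For $t\ge1$ it follows by integrating $\omega(\gamma(t))\le\omega^*(\gamma(t'))$ over $t'\in[t-1,t]$. So Step 1 applies as long as $\gamma\in N$ and $\lambda/2\le|v(\gamma)|\le4\lambda$. Moreover,

$$\int_0^t(\lambda\omega(\gamma))^{1/2}\le(\lambda L\tau)^{1/2}=\kappa^{1/2}\lambda,\qquad\int_0^t\zeta(\gamma)\le L\tau=\kappa\lambda. \tag{15}$$

Integrating (12) gives (14) if $\kappa$ is small. By (9) and (14) with $z=0$, the curve stays within $2s$ of $M$. It therefore remains in a compact part of the region where these estimates hold, which proves the claim.

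*Step 5. Each flow line accumulates $\tau$.* We show that

$$\int_0^{T(y)}\Omega(\gamma_y(t))\,dt=\tau,\qquad y\in\mathcal S. \tag{16}$$

Suppose not, so that $T(y)=L\ge9$. Let $K$ be the set of points joined to $x$ by $\varepsilon$-chains in $M\cap B(x,10)$. It lies within distance 1 of a line $\ell$ through $x$. Put $e_0=e(y)$. By (14), $|\gamma'-e_0|\le1/50$.

The arc $\gamma([0,8])$ stays within $2s$ of $M$, so it is followed by an $\varepsilon$-chain starting at $x$. Thus $\gamma(8)$ is within $1+2s$ of $\ell$. The sine of the angle between $e_0$ and $\ell$ is then at most $(1+3s+8/50)/8<0.15$.

For $z\perp e_0$ define

$$\chi(z)=\min\{1,\ (2-4\varepsilon^{-1}\operatorname{dist}(y+z,K))_+\}.$$

By the bound on the angle, $\operatorname{dist}(y+z,K)\le\varepsilon/2$ implies $|z|\le2$. The gradient of $\chi$ is supported where $\varepsilon/4\le\operatorname{dist}(y+z,K)\le\varepsilon/2$.

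At such $z$ we have $\operatorname{dist}(y+z,M)\ge\varepsilon/4$, since a closer point of $M$ would belong to $K$. So $\sigma(y+z)=0$. By (14), $\sigma(\gamma(t)+z)<c_0$ for all $t\le L$. By (9),

$$\rho(\gamma(t)+z)=0\qquad(0\le t\le L). \tag{17}$$

Thus the gap around $K$ persists along the whole curve.

The map $(t,z)\mapsto\gamma(t)+z$ sends $[0,L]\times e_0^\perp$ bijectively onto a slab, on which $t$ is 2-Lipschitz and $z$ is 3-Lipschitz. Define

$$\psi(\gamma(t)+z)=\chi(z)\,\frac2L\min(t,L-t),$$

and put $\psi=0$ outside the slab. Since $16s\le\varepsilon/4$, this function meets the requirements of Step 2. By (17),

$$|\nabla\psi|\le4/L+(12/\varepsilon)1_{\{\rho=0\}}\quad\text{a.e.}$$

Each point of its support lies in $B(\gamma(t),3)$ for all $t$ in a subinterval of $[0,L]$ of length 1. Hence (13), (11) and (15) give

$$c\lambda^{1/3}=cL^{1/2}\le C\int_0^L\Big[L^{-1}(\lambda\omega(\gamma(t)))^{1/2}+\omega(\gamma(t))\Big]dt\le C(\kappa^{1/2}+\kappa)\lambda^{1/3}.$$

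The constants do not depend on $\kappa$, so this is false for small $\kappa$. This proves (16).

*Step 6. Proof of (8).* The map $y\mapsto\gamma_y(t)$ is injective. By (14) and Liouville's formula, its Jacobian is at least $1/2$ on $\{y\in\mathcal S:T(y)\ge t\}$. Integrating (16) over $\mathcal S$ gives $\tau|\mathcal S|\le2L\int\Omega$. Also $\tau|\{\omega^*>\tau\}|\le\int\Omega$.

On the event in (8), $Y$ belongs to one of these two sets. By (10), its probability is at most

$$Ch_k\,\frac L\tau\,E\int\Omega\le C\lambda^{1/3}(\eta+\lambda^{-2/3}).\qquad\square$$

Put

$$p_k(\varepsilon)=P\{x:\alpha_1(M_{x,k})>\varepsilon\},\qquad q_k(\varepsilon)=P\{x:M_{x,k}\text{ is }\varepsilon\text{-thin}\}.$$

Both are nonincreasing in $\varepsilon$.

LEMMA 3. *For fixed $\varepsilon,\delta\in(0,1)$ and all large $m$,*

$$\sum_{k\le m}b_k^2\le CG_m^2,\qquad\sum_{k\le m}b_k(p_k(\varepsilon)-\delta)_+\le CG_m,\qquad\sum_{k\le m}b_k^{4/3}(q_k(\varepsilon)-\delta)_+\le CG_m^{4/3}.$$

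PROOF. Since $G_m\ge c$, it suffices to sum over $k_0\le k\le m-l$. By Markov's inequality there is $\bar\lambda$ with $1\le\bar\lambda\le CG_m$ and $\mathrm{pr}\{u_k>\bar\lambda\}\le\delta/2$ for all these $k$. Then (6) gives $b_k^2\le C\bar\lambda\eta_k(\bar\lambda)$, and (5) gives the first inequality.

Fix an integer $i_0$, large in terms of $\varepsilon$ and $\delta$. Use (6) for $u_k\le2^{i_0}b_k$, and (7) with $\lambda=2^ib_k$, $i\ge i_0$. The terms not involving $\eta_k$ add up to less than $\delta$. So

$$b_k(p_k-\delta)_+\le C\eta_k(2^{i_0}b_k)+C\sum_{i\ge i_0}2^{-i}\eta_k(2^ib_k).$$

Summing with (5) gives the second inequality.

Let $\lambda_k$ be the least power of 2 that is at least $2^{i_0}b_k$. Use (6) for $u_k\le\lambda_k$, and (8) for the powers of two $\lambda\in[\lambda_k,\bar\lambda]$. The last terms in (8) add up to at most $C2^{-i_0/3}\le\delta/2$. Hence

$$b_k^{4/3}(q_k-\delta)_+\le C\eta_k(\lambda_k)+C\sum_{\lambda=2^i\le\bar\lambda}\lambda^{1/3}\eta_k(\lambda).$$

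By (5), the sum over $k$ is at most $C(1+\bar\lambda^{1/3})G_m\le CG_m^{4/3}$. $\square$

The last lemma says that a support which is often far from planes is often either far from cylinders or thin.

LEMMA 4. *For each $\theta>0$ there is $\varepsilon>0$ such that, for large $m$,*

$$A_2(m)\ge\theta\quad\Longrightarrow\quad\frac1m\sum_{k=1}^m\big(p_k(\varepsilon)+q_k(\varepsilon)\big)\ge\varepsilon.$$

PROOF. Otherwise there are $m_i\to\infty$ with $A_2(m_i)\ge\theta$, along which the average on the right tends to zero for every $\varepsilon$.

Let $\mu_{x,k}$ be the image of $P/h_k$ under $y\mapsto2^k(y-x)$. For each radius, the masses of balls centered on the supports of these measures are bounded above and below, uniformly in $x$ and $k$. Their vague closure is therefore compact, and on it the map $\mu\mapsto\operatorname{supp}\mu\in\mathcal X$ is continuous.

Let $\mu_i$ be $\mu_{x,k}$ with $x$ chosen according to $P$ and $k$ uniform on $\{1,\dots,m_i\}$. Along a subsequence, $\mu_i$ converges in law to a random measure $\mu$. Since $b_{k+1}/b_k\to1$, this measure is almost surely Ahlfors 2-regular. Its support $F$ is almost surely a cylinder, because the averages of $p_k(\varepsilon)$ tend to zero. Write $F=S+\mathbf Re$ with $S\subset e^\perp$.

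For a bounded Borel function $g\ge0$ on $\mathcal X$ and an integer $t\ge0$, put

$$I_tg(\mu)=\int(1-|y|)_+\,g\big(2^t(\operatorname{supp}\mu-y)\big)\,d\mu(y).$$

If $g$ is continuous or lower semicontinuous, so is $I_tg$. Fubini's theorem and regularity give

$$EI_tg(\mu_i)\asymp\frac1{m_i}\sum_{k=1}^{m_i}\int g(M_{y,k+t})\,dP(y), \tag{19}$$

with constants independent of $g,t,i$. Taking $g=\alpha_2$, we get

$$EI_t\alpha_2(\mu)\ge c\theta\quad\text{for all }t. \tag{20}$$

Next take $t=0$ and let $g$ be the indicator of the interior of the family of $\varepsilon$-thin sets. We find that, almost surely, for every rational $\varepsilon$ and $\mu$-almost every $y\in B(0,1)$, the set $F-y$ is not in that interior.

Let $z\in S$ with $|z|<1$. Suppose that its component in $S\cap\bar B(z,1/4)$ misses the bounding sphere. Then $z$ lies in a compact, relatively open subset $S_0$ of $S$ contained in $B(z,1/4)$. Choose a rational $\varepsilon<1/4$ with $\operatorname{dist}(S_0,S\setminus S_0)>3\varepsilon$. For $y\in S_0+\mathbf Re$, every set close enough to $F-y$ is $\varepsilon$-thin. Such points $y$ in $B(0,1)$ have positive measure, which is a contradiction.

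So every point of $S\cap B(0,1)$ lies in a component of $S\cap\bar B(0,2)$ of diameter at least $1/4$. The packing argument used for (3) shows that $S\cap\bar B(0,2)$ has finite length. There are thus finitely many such components. Each is a continuum of finite length, hence rectifiable ([10], Chapter 3).

It follows that $F\cap B(0,1)$ is 2-rectifiable, and so has an approximate tangent plane at $\mu$-almost every point $y$ ([16], Chapters 15 and 16). At such a point, regularity implies that $2^t(F-y)$ converges to that plane in $\mathcal X$. Bounded convergence gives $EI_t\alpha_2(\mu)\to0$, contradicting (20). $\square$

PROOF OF THE LOWER BOUNDS IN THEOREM 1. Let $b\equiv1$. We first show that

$$G_m\le2a_n+C\qquad(n\ge16^m). \tag{21}$$

Let $\epsilon_i$ be independent signs. For $Q\in\mathcal D_m$, let $n_Q$ be the number of sample points in $Q$, let $S_Q$ be the sum of their signs, and let $c_Q(f)$ be the $P$-mean of $f-Pf$ on $Q$. Symmetrize, and then condition on the signs and on the cells containing the sample points. This gives

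$$E\sup_f\Big|\sum_QS_Qc_Q(f)\Big|\le E\sup_f\Big|\sum_{i\le n}\epsilon_i(f(X_i)-Pf)\Big|\le2n^{1/2}a_n.$$

The $L_1$ Berry–Esseen theorem [9] says that a sum of $N$ independent signs is within a universal constant of $N^{1/2}$ times a standard normal variable in the distance $W_1$. Conditionally on the counts, we can therefore couple the $S_Q$ with independent standard normals $g_Q$ so that $E|S_Q-n_Q^{1/2}g_Q|\le C$. Also $E|n_Q^{1/2}-(nP(Q))^{1/2}|\le1$.

Now $\xi_m$ has the law of $\sum_QP(Q)^{1/2}g_Qc_Q$. There are at most $C4^m$ cells, and $|c_Q(f)|\le\operatorname{diam}M$. Hence $n^{1/2}G_m\le2n^{1/2}a_n+C4^m$, which proves (21).

Lemma 3 gives $G_m\ge cm^{1/2}$. If $A_1(m)\ge\theta$, then $\sum_{k\le m}p_k(\theta/2)\ge\theta m/2$, and Lemma 3 with $\delta=\theta/4$ gives $G_m\ge cm$. If $A_2(m)\ge\theta$, take $\varepsilon$ from Lemma 4 and $\delta=\varepsilon/4$. Then

$$\varepsilon m/2\le\sum_{k\le m}\big[(p_k-\delta)_++(q_k-\delta)_+\big]\le CG_m^{4/3}. \tag{22}$$

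With (21), these estimates give $a_n\ge c(\log n)^{1/2}$ and (1). Part (b) and the "only if" part of (a) follow from (1). $\square$

PROOF OF THE NECESSITY PART OF THEOREM 2. If $BL_1$ is Donsker, then $G_m$ is bounded, and Lemma 3 gives $\sum b_k^2<\infty$.

We use the following consequence of summation by parts. If $\sum_{k\le m}x_k\ge cm-C$ for all $m$, and $w_k$ is positive and nonincreasing, then

$$\sum_{k\le m}w_kx_k\ge c\sum_{k\le m}w_k-Cw_1.$$

If $\liminf A_1(m)>0$, this applies to $x_k=(p_k(\varepsilon)-\delta)_+$ for small $\varepsilon$ and $\delta$. Taking $w_k=b_k$, Lemma 3 gives $\sum b_k<\infty$.

If $\liminf A_2(m)>0$, Lemma 4 shows that it applies to $x_k=(p_k-\delta)_++(q_k-\delta)_+$, as in (22). Take $w_k=b_k^{4/3}\le b_k$. Then Lemma 3 gives $\sum b_k^{4/3}<\infty$. $\square$

REMARK 1. Let $P'$ be the natural measure on the four-corner Cantor set in the plane, and let $P=U\otimes P'$. This law on $\mathbf R^3$ is Ahlfors 2-regular. Every limit of blow-ups of the Cantor set is totally disconnected, so $\alpha_2(M_{x,k})$ is bounded below. Hence $a_n\asymp(\log n)^{3/4}$, and Theorem 1(b) is sharp.

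Given any admissible sequence $b$, modify $P'$ as follows. At each generation, either divide the mass of every retained square equally among its four children, or give all of it to one child. The choices can be made so that the number of retained squares of side $4^{-i}$ is comparable to $4^ib_{2i}^2$. The resulting product is $b$-regular, and is Donsker if and only if $\sum b_k^{4/3}<\infty$.

The same modification of a totally disconnected two-dimensional Cantor dust in $\mathbf R^3$ gives a $b$-regular law that is Donsker if and only if $\sum b_k<\infty$. For $b_k=(k+1)^{-9/10}$, these two laws have comparable ball masses, and only the first is Donsker.

REMARK 2. We have not proved a converse to Theorem 1(b), and we do not determine the exact order of $a_n$ for every regular law. When $\liminf A_1(m)=0$, Theorem 2 leaves a gap between its necessary and sufficient conditions, except for products with $\liminf A_2(m)>0$. We expect the answer in that case to depend on how fast the blow-ups approach cylinders and planes.
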